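# The Fastest Learning Curve of Tree-like Networks with Unbiased Decoders and Equivalent Hidden Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the generalization error of a tree-like network of $K$ perceptrons can be made by the choice of its decoder. The rule is given by a random spherical teacher of the same architecture, the patterns are Gaussian, and the decoder is unbiased with equivalent hidden units. The number of weights tends to infinity first, with $\alpha$ examples per weight. Replica calculations give errors proportional to $1/\alpha$ for the parity and committee machines. We prove that the infimum of the Gibbs error over $K$ and the decoder is $(2+o(1))\log\log\alpha/(\alpha\log\alpha)$ for large $\alpha$. If a single sequence of decoders must serve all large loads, with $K\to\infty$ before $\alpha\to\infty$, the best constant is $2e$. For the Bayes error the constants are $1$ and $e$. The optimal rates are attained by products of committees of parities. The proofs use no replicas.

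---

A network with continuous weights that learns a rule from $\alpha$ examples per weight is generally expected to make errors of order $1/\alpha$. For the perceptron the law is $\epsilon_g\simeq\Gamma/\alpha$, with $\Gamma\simeq0.62$ [1,2]. The replica method gives the same law for the parity machine [3] and $2\Gamma/\alpha$ for the large committee machine [4]. It has also been applied to other decoders [5] and given a rigorous footing at fixed width [6]. Monasson and Zecchina [7] analyzed these machines in one framework, in which $K$ equivalent hidden units feed an arbitrary Boolean decoder. They conjectured that the committee machine crosses over to the lower error $\Gamma/\alpha$ once a single internal representation survives. This leaves open how much lower a better decoder could bring the error.

Here we answer that question, for Gaussian patterns and unbiased decoders with equivalent units. The $1/\alpha$ law can be improved by a factor of order $\log\alpha/\log\log\alpha$ when $K$ is large enough, and by no more. The closest earlier bounds are those of Haussler, Kearns and Schapire [8], which compare the error with the information gained from one example. When that gain is of order $1/\alpha$, as in Amari's theorem for a fixed regular model [9], they place the error between the orders $1/(\alpha\log\alpha)$ and $1/\alpha$. We know of no earlier networks in this class with $\alpha\epsilon_g\to0$, and the optimum turns out to lie strictly between these two orders. We first prove two inequalities for the Bayesian entropy, which give the lower bounds. Their use of metric entropy and rate–distortion ideas follows [10,11]. We then construct machines attaining the bounds.

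The network has $K$ hidden units. Unit $\ell$ has its own input $\xi_\ell\in\mathbb R^n$, with $n=N/K$, and a weight vector $J_\ell$ of norm one. The internal representation is $\tau_\ell=\mathrm{sign}(J_\ell\cdot\xi_\ell)$ and the output is $f(\tau)=\pm1$.

We call the decoder $f$ *admissible* if it has mean zero on $\{\pm1\}^K$ and is invariant under some transitive group of permutations of the units. The parity and the committee with $K$ odd are admissible. Some such conditions are needed: a constant decoder makes no errors, and $f=\tau_1$ gains a factor $K$ merely by leaving weights unused.

The teacher's vectors $J_\ell$ are independent and uniform on the sphere. The training set consists of $P=\lfloor\alpha N\rfloor$ independent standard Gaussian patterns $\xi=(\xi^\mu)$ and the teacher's outputs $\sigma=(\sigma^\mu)$. The weights reproducing these outputs have normalized volume $V_G=\Pr(\sigma|\xi)$, and the Gibbs student is drawn uniformly among them. We write $\epsilon_g(f,\alpha)$ for the upper limit, as $n\to\infty$ at fixed $f$ and $\alpha$, of its probability of error on a new pattern.

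The Bayes error $\epsilon_B(f,\alpha)$ is the same quantity for the best predictor of any kind. If $u$ is the posterior probability of output $+1$, the two errors are averages of $2u(1-u)$ and $\min(u,1-u)$, so $\epsilon_B\ge\epsilon_g/2$. Logarithms are natural, and

$$L=\log\alpha,\qquad \Delta=\log\log\alpha,\qquad \psi(\alpha)=\frac{\Delta}{\alpha L}. \tag{1}$$

Our two results for this model are as follows.

> With the infimum taken over all $K$ and all admissible decoders, as $\alpha\to\infty$,
> $$\inf_f\epsilon_g(f,\alpha)=(2+o(1))\,\psi(\alpha),\qquad \inf_f\epsilon_B(f,\alpha)=(1+o(1))\,\psi(\alpha). \tag{2}$$
> With the minimum taken over all sequences of admissible decoders chosen independently of $\alpha$,
> $$\min_{(f_m)}\ \limsup_{\alpha\to\infty}\ \limsup_{m\to\infty}\ \frac{\epsilon_g(f_m,\alpha)}{\psi(\alpha)}=2e. \tag{3}$$
> The corresponding minimum for $\epsilon_B$ is $e$, and one sequence attains both.

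The lower bounds on $\epsilon_g$ hold equally for any learning rule that returns a network with the teacher's architecture and decoder. Below, $C$ denotes an absolute constant, and "typically" means with probability tending to one as $n\to\infty$.

The position of a student is described by the angles $\pi\delta_\ell$ between its weight vectors and the teacher's. On a new pattern the teacher's representation $\tau$ is uniform. The student's representation $\tau'$ is obtained by flipping each $\tau_\ell$ independently with probability $\delta_\ell$. In terms of the Fourier coefficients of $f$, the error is

$$\epsilon(\boldsymbol\delta)=\frac12-\frac12\sum_{A\subseteq\{1,\dots,K\}}\hat f(A)^2\prod_{\ell\in A}(1-2\delta_\ell).$$

Write $\epsilon(\delta)$ when all $\delta_\ell$ equal $\delta\le1/2$. This function is nondecreasing. For a decoder of mean zero,

$$\epsilon(\boldsymbol\delta)\ge\epsilon(\delta)\ge\delta\qquad\text{whenever all }\delta_\ell\in[\delta,1-\delta]. \tag{4}$$

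We shall relate this geometry to the Bayesian entropy

$$S_n(\alpha)=-\frac1N\,\mathbb E\log V_G=\frac1N H(\sigma|\xi)\le\alpha\log2 .$$

Here $H$ is Shannon entropy; $I$ will denote mutual information and $h$ the binary entropy function. By exchangeability of the examples, $H(\sigma|\xi)$ is nondecreasing and concave in $P$. We also use that the angle between a uniform unit vector and a fixed one has density $\Omega_n\sin^{n-2}\phi$, where $1/\pi\le\Omega_n\le\sqrt n$. In particular, a cap of angular radius $\phi$ has measure at most $\phi^{n-1}$ for $n\ge3$.

To examine the weight space at a fixed resolution $\theta\in(0,1]$, introduce a *hint* $Y=(Y_\ell)$. Each $Y_\ell$ is drawn independently and uniformly among the unit vectors at angle $\theta$ from $J_\ell$. The entropy $H(\sigma|\xi,Y)$ is again concave in $P$. We need two facts, valid for any decoder:

$$I(\sigma;Y|\xi)\le N\log(2/\theta)+o(N), \tag{5}$$

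$$\mathrm{Var}\log\Pr(\sigma|\xi)\le2P,\qquad \mathrm{Var}\log\Pr(\sigma|\xi,Y_\ell)\le2P. \tag{6}$$

To prove (5), move each $J_\ell$ away from $Y_\ell$, along their great circle, by an independent angle uniform in $[0,1/n]$. Given $Y_\ell$, the new vector $\tilde J_\ell$ has density at most $\pi n/\sin^{n-2}\theta$ relative to the uniform measure. Hence $I(\tilde J;Y)\le N\log(2/\theta)+o(N)$. Each output $\tilde\sigma^\mu$ of $\tilde J$ differs from $\sigma^\mu$ with probability at most $K/n$, so $H(\sigma|\tilde\sigma)\le Ph(K/n)=o(N)$. Finally, $I(\sigma;Y|\xi)\le I(\tilde J;Y)+H(\sigma|\tilde\sigma)$.

To prove (6), let $X$ be either logarithm, and let $X_\mu$ be the same quantity with example $\mu$ deleted. Then $X-X_\mu$ is the logarithm of the conditional probability of the bit $\sigma^\mu$ given the remaining observations. Therefore

$$\mathbb E(X-X_\mu)^2\le\max_u\,[u\log^2u+(1-u)\log^2(1-u)]<2.$$

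Given $(J,Y)$, the variable $X$ is a function of the independent patterns. The Efron–Stein inequality [12] bounds its mean conditional variance by $\sum_\mu\mathbb E(X-X_\mu)^2$. Its conditional mean is constant, because rotations of the $K$ input spaces carry any pair $(J,Y)$ to any other. This proves (6).

Our first inequality says that a small error at distance $\delta$ limits the information available at the much larger distance $M\delta$.

> Let $f$ be any decoder, $0<\delta\le1/2$ and $1\le M\le1/\delta$. If $\epsilon(\delta)\le2\beta$ with $0<\beta\le1$, then for every $\alpha$
> $$\limsup_n S_n(\alpha)\le\log\frac{2}{M\delta}+\alpha\beta\Big(\log\frac1\beta+CM\Big). \tag{7}$$

Take $\theta=M\delta$. By (5) and subadditivity of entropy, it is enough to bound $H(\sigma^1|\xi^1,Y)$ by $\beta(\log(1/\beta)+CM)$ for large $n$. The argument is a form of small-set expansion, an idea going back to [13].

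Fix the pattern and the hint. The bits $\tau_\ell$ are then independent, and $\tau_\ell$ takes its less likely value with some probability $w_\ell\le1/2$. The two-point logarithmic Sobolev inequality, tensorized [14], states that for every function $g$ of these bits

$$\langle g^2\log g^2\rangle-\langle g^2\rangle\log\langle g^2\rangle\le\mathcal E(g):=\sum_\ell R(w_\ell)\langle\mathrm{Var}_\ell\, g\rangle,\qquad R(w)=\frac{\log((1-w)/w)}{1-2w}.$$

Brackets denote the conditional average and $\mathrm{Var}_\ell$ the variance over bit $\ell$. We set $R(1/2)=2$ and omit the bits with $w_\ell=0$.

Let $U_t$ be the reversible semigroup that redraws bit $\ell$ from its conditional law at rate $R(w_\ell)$. Its Dirichlet form is $\mathcal E$. Let $F$ be the indicator of the less likely output. For $0<t\le1$ put

$$u=\langle F\rangle\le\tfrac12,\qquad g=U_{t/2}F,\qquad a=\langle g^2\rangle,\qquad b=\langle g(1-g)\rangle=u-a.$$

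Since $b=\langle F\,U_t(1-F)\rangle$, the outputs at times $0$ and $t$ of the stationary process differ with probability $2b$. Expanding $F$ in eigenfunctions and using $xe^{-xt}\le(1-e^{-xt})/t$ gives $\mathcal E(g)\le b/t$. Also $g^2\log(1/g^2)\le2g(1-g)$. The Sobolev inequality therefore yields $a\log(1/a)\le b/t+2b$. Now $h(u)\le u\log(1/u)+u$, and $a\le1/2$ implies $a\le2a\log(1/a)$. Hence

$$h(u)\le b\log\frac1b+b+3a\log\frac1a\le b\log\frac1b+\frac{10\,b}{t}. \tag{8}$$

Next, average over the pattern and the hint. The pairs $(\tau_\ell(0),\tau_\ell(t))$ are independent across units and invariant under reversal of both signs. Thus $\mathbb E b=\epsilon(\delta')/2$, where

$$\delta'=\mathbb E\big[2w(1-w)(1-e^{-tR(w)})\big]\le2t\,\mathbb E[wR(w)].$$

Let $Q$ be the standard Gaussian tail function. Write $J_\ell=Y_\ell\cos\theta+Y_\ell^\perp\sin\theta$, with $Y_\ell^\perp$ a uniform unit vector orthogonal to $Y_\ell$. This shows that $w$ converges in law to $Q(|y|\cot\theta)$, with $y$ standard Gaussian. The function $wR(w)$ extends continuously to $[0,1/2]$, so

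$$\lim_n\mathbb E[wR(w)]\le\tan\theta\int_0^\infty Q(x)R(Q(x))\,dx .$$

The integral is finite. Thus $\delta'\le C_0t\theta$ for large $n$, with an absolute constant $C_0\ge1$. Choose $t=1/(C_0M)$, so that $\delta'\le\delta$ and $\mathbb E b\le\beta$. The right side of (8) is concave and increasing in $b\in[0,1]$, and Jensen's inequality proves (7).

We always use (7) with $M=L/\Delta$. Fix $c>0$, let $f$ be admissible, and let $e^{-s}\le1/2$. For $0<x\le1$,

$$\epsilon(e^{-s})\le2c\,\psi(\alpha)\quad\Longrightarrow\quad\limsup_nS_n(x\alpha)\le s-(1-cx-o(1))\,\Delta. \tag{9}$$

The condition $Me^{-s}\le1$ follows from (4) for large $\alpha$. The term $o(1)$ vanishes as $\alpha\to\infty$ at a rate depending only on $c$.

Our second inequality says that a student cannot approach the teacher more closely than the entropy allows. This is where the equivalence of the units is used.

> Let $f$ be admissible, let $k\ge1$ be an integer, and put $\lambda=1+1/k$. Suppose that $S_n(\alpha)\to S$ and $S_n(\lambda\alpha)\to S^+$ along a subsequence. Then
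> $$\epsilon_g(f,\alpha)\ge\epsilon(e^{-s}),\qquad s=S-k(S^+-S)+2k+3. \tag{10}$$

Concavity gives $S^+\le\lambda S$, so $s\ge5$. Put $s'=s-1$ and take the hint at angle $\theta=2e^{-s'}$. By (5), at load $\lambda\alpha$ we have $H(\sigma|\xi,Y)\ge N(S^+-s'-o(1))$. By concavity, this bound divided by $\lambda$ holds at load $\alpha$. At load $\alpha$, therefore,

$$\frac1N I(\sigma;Y|\xi)\le S-\frac{S^+-s'}{\lambda}+o(1)=s'-2+o(1).$$

The $Y_\ell$ are independent given $\xi$, so $\sum_\ell I(\sigma;Y_\ell|\xi)\le I(\sigma;Y|\xi)$. Transitivity makes the $K$ terms equal. Consequently

$$\iota_\ell=\log\frac{\Pr(\sigma|\xi,Y_\ell)}{\Pr(\sigma|\xi)}$$

has mean at most $n(s'-2+o(1))$. By (6), typically $\iota_\ell\le n(s'-3/2)$.

Let $J'$ be any student computed from the training set, possibly with extra randomness. If $Y_\ell$ were independent of the training set, it would lie within angle $2\theta$ of $\pm J'_\ell$ with probability at most $2(2\theta)^{n-1}$. The true law has density $e^{\iota_\ell}$ relative to this independent one. The true probability is thus at most

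$$o(1)+2e^{n(s'-3/2)}(4e^{-s'})^{n-1},$$

which tends to zero because $4<e^{3/2}$. By the triangle inequality, typically all $\delta_\ell$ lie in $[\theta/\pi,1-\theta/\pi]$. Since $\theta/\pi\ge e^{-s}$, (4) proves (10).

The lower bounds now follow. Suppose that $\epsilon_g(f,\alpha)\le2c\psi(\alpha)$. Pass to a subsequence along which $S_n$ converges at the finitely many loads considered, and call the limit $S(\cdot)$. Combining (9) and (10) gives

$$0\le k\,[S(\lambda\alpha)-S(\alpha)]\le S(\alpha)-S(x\alpha)-(1-cx-o(1))\,\Delta, \tag{11}$$

uniformly in $f$ for fixed $c$ and $k$. Taking $x=1$ rules out every $c<1$ for large $\alpha$. Together with $\epsilon_B\ge\epsilon_g/2$, this proves the lower bounds in (2).

For (3), fix $c<e$ and choose $k$ such that $2\eta:=1-c\lambda^{-k}>0$. Let $j_*=k\lceil3k/\eta\rceil$ and $\alpha_j=\alpha_0\lambda^j$. Suppose that $\epsilon_g(f,\alpha_j)\le2c\psi(\alpha_j)$ for all $0\le j\le j_*$, and set

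$$y_j=\frac{S(\alpha_{j+1})-S(\alpha_j)}{\log\log\alpha_0}\ge0 .$$

For large $\alpha_0$, (11) with $x=1$ gives $y_j\le2$. With $x=\lambda^{-k}$ it gives

$$ky_j\le y_{j-1}+\dots+y_{j-k}-\eta\qquad(k\le j\le j_*).$$

By induction $y_j\le2-\lfloor j/k\rfloor\eta/k$, which is negative at $j=j_*$, a contradiction.

So, once $\alpha_0$ exceeds a bound depending only on $c$, every admissible decoder has Gibbs error above $2c\psi$ at one of the loads $\alpha_0,\dots,\alpha_{j_*}$. In a sequence of decoders, infinitely many members do so at the same load. This proves the lower bound in (3), and half of it for $\epsilon_B$.

We turn to the construction, starting with the idea behind it. Suppose the decoder reverses its output on a noise-sensitive event of small probability $p$. A student unable to predict this event pays an error of about $2p$, but receives about $p\log(1/p)\simeq pL$ nats per example. Predicting the event requires a distance to the teacher $L$ times smaller than the distance at which this information is delivered. Rare events at finer scales must supply the missing $\log L$ nats per weight. This suggests $\alpha pL\simeq\log L$, that is, $p\simeq\psi$.

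Let $K$ be a prime congruent to $1$ modulo $4$. Label the units by $\mathbb Z_K$ and let $\chi$ be the Legendre symbol, which is then even. Define the signed committee of all parities of degree $d$ by

$$Z_d(\tau)=\binom Kd^{-1/2}\sum_{|A|=d}\ \prod_{\{a,b\}\subseteq A}\chi(a-b)\prod_{a\in A}\tau_a ,$$

where the first product runs over pairs of distinct elements. In particular, $\mathrm{sign}\,Z_1$ is the ordinary committee.

A *profile* is a sequence $p_j\ge0$, $j\ge1$, with $\sum_jp_j\le1/4$. Put $d_j=2\lceil e^j\rceil$ and $Q(\kappa_j)=p_j$. Our decoders are

$$f_m(\tau)=\mathrm{sign}\,Z_1(\tau)\prod_{j=1}^m\mathrm{sign}\big(\kappa_j-Z_{d_j}(\tau)\big). \tag{12}$$

Here $\mathrm{sign}\,0=1$, and a factor with $p_j=0$ equals one. The function $f_m$ is odd and invariant under cyclic shifts, hence admissible. For large $K$ its factors decouple, even when the student's angles are unequal.

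> Let $K\to\infty$, with vectors $\boldsymbol\delta\in[0,1]^K$ whose mean $\bar\delta=K^{-1}\sum_\ell\delta_\ell$ satisfies $1-2\bar\delta\to\rho$. For any fixed finite set of degrees, the pairs $(Z_d(\tau),Z_d(\tau'))$ converge in law to independent pairs of standard Gaussians with correlations $\rho^d$.

This is a central limit theorem of the type studied in [15], and we check it by moments. Write $\tau'_a=z_a\tau_a$ and condition on $z$. A mixed moment of degrees $d^{(1)},\dots,d^{(q)}$ is a sum over tuples $(A_1,\dots,A_q)$ covering each unit an even number of times. Its normalization is of order $K^{-\sum_i d^{(i)}/2}$, so tuples covering some unit four or more times contribute $O(1/K)$. Group the other tuples by the sizes of the disjoint sets $A_i\cap A_j$, and sum over ordered lists of their elements.

Suppose that some $A_i$ meets two other members, at $a\in A_j$ and $b\in A_l$ with $j\ne l$. The pair $\{a,b\}$ then lies in $A_i$ only. With all other elements fixed, the sum over $a,b$ has the form $\sum\chi(a-b)u(a)v(b)$ with $|u|,|v|\le1$. The circulant matrix $\chi(a-b)$ has norm $\sqrt K$, since its nonzero eigenvalues are Gauss sums. The sum is therefore at most $K^{3/2}$ in absolute value, and the group contributes $O(K^{-1/2})$.

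Only pairings into equal sets remain. Disjointness of different pairs may be dropped at a cost $O(1/K)$. A pair contributes $1$ if its two factors have the same argument, and $\bar z^{\,d}+O(1/K)$ otherwise, where $\bar z$ is the mean of the $z_a$. Since $\bar z\to\rho$ in probability, we obtain Wick's formula, which proves the claim.

Call the *Gaussian model* the system of signs in (12), with all $j\ge1$, evaluated on independent Gaussian pairs. Their correlations are $1-2\bar\delta$ for $Z_1$ and $\rho_j=(1-2\bar\delta)^{d_j}$ for $Z_{d_j}$. By the claim and compactness, we may choose $K=K_m$ so large that, for every $\boldsymbol\delta$, the law of the $2(m+1)$ signs is within total variation $1/m$ of its counterpart in this model. We fix such a choice. Since $\sum_{j>m}p_j\to0$, all probabilities used below converge, uniformly in $\boldsymbol\delta$, to their values in the Gaussian model.

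In that model let $\epsilon_j$ be the probability that teacher and student disagree on factor $j$, with $j=0$ for the ordinary committee. Then

$$\frac2\pi\sqrt{\bar\delta}\le\epsilon_0=\frac{\arccos(1-2\bar\delta)}{\pi}\le\sqrt{\bar\delta}.$$

For $j\ge1$ we have $\epsilon_j\le2p_j$. Differentiating the bivariate Gaussian law in its correlation also gives

$$\epsilon_j=\frac1\pi\int_{\rho_j}^1\frac{e^{-\kappa_j^2/(1+\rho)}}{\sqrt{1-\rho^2}}\,d\rho\le e^{-\kappa_j^2/2}\sqrt{d_j\bar\delta}\le Cp_j\sqrt{e^j\,\bar\delta\,\log(1/p_j)},$$

where the last step uses the usual Gaussian tail bounds. Define

$$T(v)=\sum_{j>v}p_j,\qquad D(s,v)=e^{-s/2}+C\sum_{1\le j\le v}p_j\sqrt{\log(1/p_j)}\;e^{(j-s)/2}.$$

When $\bar\delta\le e^{-s}$, the student's error is at most

$$\sum_{j\ge0}\epsilon_j\le\bar D(s):=\inf_{v\ge0}\,[D(s,v)+2T(v)]. \tag{13}$$

If the student omits the factors $j>v$ when predicting, its error is at most $D(s,v)+T(v)$. This predictor will give the bounds on $\epsilon_B$.

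It remains to show that distant students occupy a negligible part of $V_G$. We use a first moment, conditioned on which examples are informative.

> Let $f$ be any decoder with $\limsup_nS_n(\alpha)\le\bar S$. Let $G\subseteq\{\pm1\}^K$ have uniform measure $\gamma>0$. Let $\mathcal D$ be a measurable set of vectors $\boldsymbol\delta$ on which $\bar\delta\le e^{-r}$ and $\Pr(f(\tau')=f(\tau)\mid\tau\in G)\le a$, with $a>0$. The Gibbs student typically avoids $\mathcal D$ if
> $$r+\alpha\gamma\log(1/a)>\bar S+\log\pi. \tag{14}$$

By the angular density and the inequality of arithmetic and geometric means, students with $\bar\delta\le e^{-r}$ have volume at most $\exp[N(\log\pi-r)+o(N)]$. Condition on the teacher and on the set of examples whose representation lies in $G$. Typically there are $(\gamma+o(1))P$ such examples. They remain independent, and a fixed student in $\mathcal D$ answers each correctly with probability at most $a$. By Markov's inequality, the part of $V_G$ in $\mathcal D$ is typically at most

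$$\exp\{N[\log\pi-r-\alpha\gamma\log(1/a)]+o(N)\}.$$

By (6), typically $V_G\ge\exp[-N\bar S-o(N)]$. The ratio tends to zero under (14), as claimed.

We apply this to the shells $e^{-r-1}<\bar\delta\le e^{-r}$, for $r=0,1,\dots$. Take $\alpha$ large and put

$$\omega=\sqrt\Delta\ge1,\qquad \nu=1-e^{-\omega},\qquad T_r=T(r+1+\omega).$$

Call the factors with $j>r+1+\omega$ *fine*. If $\bar\delta\le1/2$, a fine factor has $0\le\rho_j\le\exp(-4e^\omega)$. Gaussian hypercontractivity [16] states that two Gaussians of correlation $\rho\ge0$ both fall in a set of measure $p$ with probability at most $p^{2/(1+\rho)}$. A fine factor is therefore negative for both networks with probability at most $p_j^{1+\nu}\le p_j/2$. In particular, $\epsilon_j\ge p_j$.

First take for $G$ the whole cube. The error in the Gaussian model is $\frac12[1-\prod_{j\ge0}(1-2\epsilon_j)]$. It is at least $1/2$ when $\bar\delta\ge1/2$, and at least $\frac12[1-e^{-2(\epsilon_0+T_r)}]$ otherwise. In both cases it is at least $(e^{-r/2}+T_r)/10$, and we may take $\log(1/a)$ to be at least this large.

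Next, if $r\ge1$ and $T_r>0$, take for $G$ the event that the product of the teacher's fine factors is $-1$. Its measure is at least $T_r(1-T_r)$. On $G$, agreement requires one of two events.

- Some factor that is not fine differs. This event is independent of $G$ and has probability at most $\bar D(r)$.
- The student has a negative fine factor. Both networks have one with probability at most $T_r^2+\sum_{\rm fine}p_j^{1+\nu}\le2T_r^{1+\nu}$. Given $G$, this event thus has probability at most $3T_r^\nu$.

The two choices of $G$ lead to

$$W(r)=\max\Big\{\frac{e^{-r/2}+T_r}{10},\ \ T_r(1-T_r)\log\frac1{\bar D(r)+3T_r^\nu}\Big\}. \tag{15}$$

The second entry is nonpositive when $r=0$ or $T_r=0$, so these cases need no exception.

Suppose that $\limsup_nS_n(\alpha)\le\bar S$ for $f_m$ with all large $m$, and that for some integer $r_0$

$$r+\alpha W(r)>\bar S+2\qquad\text{for all integers }0\le r<r_0. \tag{16}$$

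There are finitely many such shells and $2>\log\pi$. For large $m$, (14) therefore excludes all of them, and typically $\bar\delta\le e^{-r_0}$. For every $v\ge0$ we conclude that

$$\limsup_m\epsilon_g(f_m,\alpha)\le D(r_0,v)+2T(v),\qquad \limsup_m\epsilon_B(f_m,\alpha)\le D(r_0,v)+T(v). \tag{17}$$

For a prescribed load, two rare factors suffice. Fix $c>1$ and put

$$j_1=\lfloor2L+\Delta\rfloor,\qquad j_2=\lfloor2L+2\Delta+3\omega\rfloor,\qquad r_0=\lfloor2L+2\Delta+\omega\rfloor.$$

Take $p_{j_1}=p_{j_2}=c\psi(\alpha)$ and all other $p_j=0$. At $s=2L+3\Delta+4\omega$ we have $D(s,j_2)=o(\psi)$ and $T(j_2)=0$. By (13), we can apply (9) with an arbitrarily small constant, which allows $\bar S=2L+(2+o(1))\Delta$. We check (16) in three ranges.

- If $y=2L-r\ge\omega$, the first entry of (15) gives $r+\alpha W(r)\ge2L-y+e^{y/2}/10$. This exceeds $2L+3\Delta$ for large $\alpha$, because $\Delta\le y^2$.
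- If $r>2L-\omega$ and $r+1+\omega<j_1$, then $T_r=2c\psi$ and $\bar D(r)\le e^{-r/2}+4c\psi\le\alpha^{-1+o(1)}$. The logarithm in (15) is at least $(1-o(1))L$, so $r+\alpha W(r)\ge2L+(2c-o(1))\Delta$.
- For the remaining $r<r_0$, we have $r\ge2L+(1-o(1))\Delta$ and $T_r=c\psi$. The same bound on the logarithm gives $r+\alpha W(r)\ge2L+(1+c-o(1))\Delta$.

Thus (16) holds for large $\alpha$. Since $D(r_0,j_1)=o(\psi)$ and $T(j_1)=c\psi$, (17) bounds the two errors by $(2c+o(1))\psi$ and $(c+o(1))\psi$. Letting $c\downarrow1$ completes the proof of (2).

To serve all loads we use one profile spread over all scales. Let $\varphi(s)=s/\log s$. Take $p_j=0$ for $j\le3$, and

$$p_j=e^{-\varphi(j-1)}-e^{-\varphi(j)}\qquad(j\ge4).$$

Then $T(v)=e^{-\varphi(\lfloor v\rfloor)}$ for $v\ge3$, and $\sum_jp_j<1/4$. Neither this profile nor the widths $K_m$ depend on $\alpha$.

For a large load, define $s_0>3$ by $e^{-\varphi(s_0)}=\psi(\alpha)$. Then $s_0\sim L\Delta$, and $\varphi'(s)\sim1/\Delta$ uniformly for $|s-s_0|\le10\Delta^2$. Consequently, uniformly for $|x|\le10\Delta$,

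$$T(s_0-x\Delta)=\psi\,\exp[x+o(1+|x|)]. \tag{18}$$

For $|s-s_0|\le5\Delta^2$, take $v=s-\Delta-\omega$. Since $\varphi'\le1/4$, for $4\le j\le v$ we have $p_j\le T(j-1)\le T(v)e^{(v-j+1)/4}$. The function $p\sqrt{\log(1/p)}$ increases on $(0,1/4]$, and $\varphi(v)\le2L$. Summing a geometric series gives

$$D(s,v)\le e^{-s/2}+C\,T(v)\sqrt L\;e^{-(\Delta+\omega)/2}=o(T(v)). \tag{19}$$

At $s=s_0+\Delta$, (18) and (19) give $\bar D(s)\le(2+o(1))\psi$. By (9) we may take $\bar S=s_0+(1+o(1))\Delta$.

Fix $\eta>0$ and let $r_0=\lfloor s_0-\eta\Delta\rfloor$. Write a shell index $r<r_0$ as $r=s_0-x\Delta$, with $x\ge\eta$. If $x\le5\Delta$, then $\bar D(r)$ and $T_r^\nu$ are at most $\alpha^{-1+o(1)}$, by (18) and (19). The second entry of (15) gives, for large $\alpha$,

$$r+\alpha W(r)\ge s_0+\Delta\big[e^{(1-o(1))x}-x\big]\ge s_0+(1+\eta^2/4)\,\Delta>\bar S+2 .$$

If $x>5\Delta$, monotonicity of $T$ and (18) give $T_r\ge\psi L^{5-o(1)}$. The first entry of (15) then gives $\alpha W(r)\ge L^3>\bar S+2$.

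Thus (16) holds. Apply (17) with $v=r_0-\Delta-\omega$, for which $T(v)=(e^{1+\eta}+o(1))\psi$ and $D(r_0,v)=o(\psi)$. Since $\eta$ is arbitrary, this sequence of decoders attains $2e$ for the Gibbs error and $e$ for the Bayes error. This completes the proof of (3).

The value $\Gamma/\alpha$ is therefore not a floor for the networks of [7], and (2) and (3) give the exact extent to which an admissible decoder can improve on it. The improvement needs $K$ large in terms of $\alpha$, so it does not conflict with the $\Gamma/\alpha$ law at fixed width. We have not estimated the smallest sufficient $K$ or the computational cost of learning, and we have not addressed the cross-over of the ordinary committee machine. Our proofs use the rotation invariance of Gaussian patterns, whereas [7] draws binary ones; we do not prove the extension to that case.
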